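# Multi-agent Robust Consensus: Growth Laws of the Noise Gain over Finite Families of Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies first-order continuous-time consensus under bounded process noise. The communication graph switches with a dwell time inside a finite family of digraphs, and its union over every window of length $T$ is quasi-strongly connected. Known bounds on the worst-case noise gain are exponential in $T$ in general and linear for bidirectional graphs. We ask which growth laws actually occur. For every nondecreasing $g\ge2$ satisfying a doubling condition and an explicit computability condition, we construct a finite family with unit weights whose gain has exact order $Tg(T)$. Examples are $T^{\sqrt2}$, $T^\pi$ and $T\ln\ln T$. Other unit-weight families have gain $T^{\Theta(\ln T)}$, or $\exp(\Theta(T^\beta))$ for any prescribed algebraic $\beta\in(0,1]$. The number of agents depends on the law but not on $T$. As an application, we find exactly which nondecreasing sequences of windows, each at least four dwell times long, guarantee consensus for the families with gain $Tg(T)$.

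## 1 Introduction

Agreement among agents with intermittent links is a basic problem in distributed control, and its qualitative theory is well developed. Directed networks agree when their joint graph has a center on every window of a fixed length [2, 3]. Unbounded windows can destroy agreement [2], although very slow growth is tolerated [6]. With reciprocal interactions no bound on the windows is needed [4, 5].

Shi and Johansson [1] made this theory quantitative in the presence of noise. They showed that uniform joint connectivity is equivalent to an input-to-state stability estimate, which they called robust consensus. Their bound on the noise gain is exponential in the window length $T$. For bidirectional graphs, contraction can be counted in connected windows regardless of their duration [1, 5], which leads to a gain linear in $T$.

The model of [1] includes a finite family $\mathcal Q$ of possible graphs. Each family has its own optimal gain $\Gamma_{\mathcal Q}(T)$, which measures the price of communicating less often. The aim of this paper is to answer the following question: *how can $\Gamma_{\mathcal Q}(T)$ grow?*

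Since $\mathcal Q$ is finite and the dynamics are linear averaging, one might expect a short list of possibilities. We show that there is no such list, even with unit weights. Every law $Tg(T)$ with $g$ nondecreasing, doubling and efficiently computable occurs up to constant factors. Laws strictly between polynomial and exponential occur as well, up to constant factors in the exponent. To our knowledge, no such realization theorem was known for consensus systems.

Finite families were studied in [7, 8], which decide whether all switching sequences yield consensus. Non-integer growth exponents are known for products of marginally unstable matrices [9, 10], whereas our transition matrices are stochastic. The form of our main theorem is modeled on the realization of isoperimetric functions of groups in [18].

The proofs use two ideas from probabilistic automata. One is the equality test of Freivalds [11], which Condon and Lipton [12] applied to computation histories. The other is the competition between two rare events in [13, 14]; see also [15]. Those works concern language recognition and decidability. Here we prescribe the exact order at which an automaton's error decreases, and transfer that order to a continuous-time network. The nested repetitions in Section 5 are related to the sublinear growth of tropical automata [16, 17].

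Section 2 collects definitions, and Section 3 states the problem and the main results. Sections 4 and 5 treat the polynomial and superpolynomial ranges. Section 6 gives the application to growing windows, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Directed Graphs

Node $j$ is a *neighbor* of node $i$ if $(j,i)$ is an arc, so that $i$ receives the state of $j$. A digraph is *quasi-strongly connected* if it has a *center*, that is, a node from which all nodes are reachable.

We will follow random walks that run against the flow of information. We therefore describe a graph by its *moves*: the move $i\rightsquigarrow j$ means that $j$ is a neighbor of $i$. A graph has no moves other than those listed.

### 2.2 Probabilistic Automata

A *probabilistic automaton* has a finite state set, an initial state, a set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet. A function on words is *stochastic* if it is the acceptance probability of such an automaton. The *error* $\varepsilon(M)$ of the automaton is the least rejection probability among words of length at most $M$.

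**Lemma 1.** *If $X$ and $Y$ are stochastic, so are $1-X$ and $XY$. For a new letter $\#$, so is the function equal to $\prod_iX(u_i)$ on words $u_1\#\cdots u_n\#$ and to zero on all other words.*

*Proof.* For $1-X$, complement the accepting set. For $XY$, run the two automata independently. For the last function, restart at each $\#$ if the current state is accepting, and otherwise enter a rejecting sink. Accept if the word ends at a start or restart. $\square$

*Notations:* The letters $c,C$ denote positive constants that may change from line to line. They may depend on the construction and on the dwell time. We write $f\asymp h$ if $ch\le f\le Ch$ for large arguments. The length of a word $u$ is $|u|$.

## 3 Problem Statement and Main Results

### 3.1 Network, Dynamics and Assumptions

Let $\mathcal Q$ be a finite family of digraphs on $N$ nodes, and let $\sigma:[0,\infty)\to\mathcal Q$ be piecewise constant. Write $\mathcal N_i(\sigma(t))$ for the neighbor set of $i$. As in [1], the agents obey

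$$
\dot x_i=\sum_{j\in\mathcal N_i(\sigma(t))}a_{ij}(x_j-x_i)+w_i(t),\qquad i=1,\dots,N. \tag{1}
$$

**A1.** *(Dwell Time)* Switching instants are at least $\tau_D>0$ apart.

**A2.** *(Unit Weights)* All $a_{ij}$ equal $1$, except in Example 1.

**A3.** *(Disturbance)* The function $w$ is bounded and continuous almost everywhere.

A maximal interval on which $\sigma$ is constant is an *activation*. The *joint graph* of an interval is the union of the graphs used in it. We call $\sigma$ *$T$-connected* if the joint graph of $[t,t+T)$ is quasi-strongly connected for every $t\ge0$.

### 3.2 The Gain Growth Problem

Put $\mathcal H(x)=\max_ix_i-\min_ix_i$, and let $\|w\|_\infty$ be the essential supremum of $\max_i|w_i(t)|$.

**Definition 1.** The *gain* $\Gamma_{\mathcal Q}(T)$ is the supremum of $\mathcal H(x(t))$ over all $t\ge0$, all $T$-connected signals, and all disturbances with $\|w\|_\infty\le1$, where $x(0)=0$.

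By linearity, this is the best coefficient of $\|w\|_\infty$ in the robust consensus inequality of [1] that is valid for all these signals.

**Definition 2.** (i) A function $k:\mathbb N\to\mathbb N$ is *efficient* if a Turing machine computes $k(t)$ from the binary expansion of $t$, in time polynomial and space linear in the number of digits. A real number is *efficient* if it can be approximated within $2^{-n}$ in time polynomial and space linear in $n$.

(ii) A function $g:[1,\infty)\to[2,\infty)$ is *admissible* if:

- it is nondecreasing;
- $g(2T)\le2^\kappa g(T)$ for some integer $\kappa\ge1$ (the doubling condition);
- $\log_2g(2^t)=k(t)+O(1)$ for some efficient $k$.

We set $g(T)=g(1)$ for $0<T<1$.

### 3.3 Main Results

In the polynomial range, the order of the gain can be prescribed exactly.

**Theorem 1.** *For every admissible $g$ there is a finite family $\mathcal Q_g$ of digraphs such that, under A1–A3,*

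$$
\Gamma_{\mathcal Q_g}(T)\asymp T\,g(T).
$$

Beyond this range we control the logarithm of the gain.

**Theorem 2.** *Assume A1–A3.*

*(i) If $g$ is admissible and unbounded, with $g(T)=O(T^{1/4})$, then some finite family $\mathcal Q$ satisfies, for large $T$,*

$$
c\,g(\sqrt T)\ln T\le\ln\Gamma_{\mathcal Q}(T)\le C\,g(T)\ln T .
$$

*(ii) For every efficient $\beta\in(0,1]$, some finite family $\mathcal Q$ satisfies $\ln\Gamma_{\mathcal Q}(T)\asymp T^\beta$.*

**Remark 1.** Algebraic numbers, $e$ and $\pi$ are efficient. Theorem 1 gives $T^\alpha$ for every efficient $\alpha\ge1$, as well as $T\ln T$ and $T\ln\ln T$. Theorem 2(i) gives $T^{\Theta(\ln\ln T)}$ and $T^{\Theta(\ln T)}$. Some restriction such as efficiency is unavoidable, since there are only countably many families.

**Remark 2.** There is no computable gap above linear growth. Let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Run for $\lfloor\log_2t\rfloor$ steps a machine that prints in unary, for $k=1,2,\dots$, the least $n$ with $h(n)\ge2^k$. Let $k(t)$ count the completed outputs. Then $k$ defines an unbounded admissible $g=O(h)$.

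## 4 Gain Growth: Polynomial Range

Fix $t$. Let a walker $X_s$, $0\le s\le t$, make each move $i\rightsquigarrow j$ of the graph $\sigma(t-s)$ at rate $a_{ij}$. Variation of constants in (1) gives

$$
x_i(t)=\mathbb E_i\,x_{X_t}(0)+\int_0^t\mathbb E_i\,w_{X_s}(t-s)\,ds. \tag{2}
$$

Our families have a node $z$ with no moves. Let $\zeta$ be its hitting time, and let $E(T)$ be the supremum of $\mathbb E_i\min(\zeta,t)$ over $i$, $t$ and $T$-connected signals. If $x(0)=0$ and $\|w\|_\infty\le1$, then (2) gives $|x_i(t)-x_z(t)|\le2\mathbb E_i\min(\zeta,t)$. Equality holds when $w_z=-1$ and all other $w_i=1$. Hence

$$
2E(T)\le\Gamma_{\mathcal Q}(T)\le4E(T). \tag{3}
$$

From now on, activations are listed in the walker's time order. Put $c_0=1-e^{-\tau_D}$. A walker with exactly one available move, of unit rate, makes it during an activation with probability at least $c_0$.

### 4.1 Key Lemmas

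A *gate* is a finite family of digraphs with three distinct marked nodes: an input $\iota$, an output $o$ and a failure node $z$. The nodes $o$ and $z$ have no moves. A *schedule* $u$ is a finite sequence of activations, each lasting at least $\tau_D$, and $|u|$ is its total duration.

Let $P(u)$ and $F(u)$ be the probabilities that a walker starting at $\iota$ ends at $o$ and at $z$, respectively. The *error* of the gate is

$$
\eta(T)=\inf_{|u|\le T}\big(1-P(u)\big).
$$

It is nonincreasing. It is also positive, since the walker may never move.

We turn a gate into a network by adding two graphs:

- *launch:* $o\rightsquigarrow\iota$;
- *purge:* $v\rightsquigarrow z$ for every gate node $v\ne o,z$.

**Lemma 2.** *Suppose an interval of length $t$ contains, in this order, a purge for time $\tau_D$, a launch, and a purge for time $\tau_D$. Apart from launches and purges, allow the graphs of the gate and any graphs in which no gate node moves. Then a walker starting at any gate node ends at $z$ with probability at least $c_0^2\eta(t)$.*

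*Proof.* If the walker is not at $o$ when the first of these purges begins, it ends at $z$ with probability at least $c_0$. Otherwise it stays at $o$ until the next launch, which takes it to $\iota$ with probability at least $c_0$.

Further launches do not affect it before it hits $o$. Until that hit or the next purge, it therefore follows a schedule of the gate of duration at most $t$. It avoids $o$ with probability at least $\eta(t)$, and the purge contributes another factor $c_0$. $\square$

**Lemma 3.** *For every gate there is a finite family $\mathcal Q$ with*

$$
\frac{cT}{\eta(T/2)}\le\Gamma_{\mathcal Q}(T)\le\frac{CT}{\eta(5T)},\qquad T\ge4\tau_D .
$$

*Proof.* Add launch and purge. Add also one new node whose only move is to $z$, in the purge graph. The only possible center is $z$, the new node has a neighbor only in purge, and $o$ has one only in launch. It follows that a joint graph is quasi-strongly connected exactly when both launch and purge occur.

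Split an interval of length $5T$ into five windows. The middle three meet a purge, a launch and a purge, in this order. The outer two leave room for the dwell times. By Lemma 2, every walker reaches $z$ with probability at least $c_0^2\eta(5T)$. The upper bound follows from (3).

For the lower bound, choose $u$ with $|u|\le T/2$ and $1-P(u)\le2\eta(T/2)$. Repeat the period

$$
\text{launch for time }T-|u|-\tau_D,\qquad u,\qquad\text{purge for time }\tau_D. \tag{4}
$$

This signal is $T$-connected. A walker starting a period at $o$ survives the launch, which lasts at least $T/4$. It ends the period at $o$ with probability at least $P(u)$. Thus $E(T)\ge T/(8\eta(T/2))$. $\square$

Next we simulate an automaton by a gate.

**Lemma 4.** *For every probabilistic automaton with error $\varepsilon$ there is a gate such that, for large $T$ and every integer $M\ge0$ with $(M+1)\tau_D\le T$,*

$$
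\tfrac12\,\varepsilon(CT/\ln T)\le\eta(T)\le\varepsilon(M)+(M+1)e^{-T/(M+1)}.
$$

*Proof.* Let all transition probabilities $p_a(s,s')$ be multiples of $1/D$. Besides $o$ and $z$, take nodes $(s,k,i)$, where $s$ is a state, $1\le k\le D$, and $i\in\mathbb Z/3$ is the *layer*. The input is $(s_0,1,0)$, where $s_0$ is the initial state.

For each letter $a$ and index $i$, the graph $(a,i)$ has the moves

$$
(s,k,i)\rightsquigarrow(s',k',i+1)\quad\text{for all }s'\text{ and all }k'\le Dp_a(s,s').
$$

A walker making such a move *reads* $a$. The graph $(\mathrm{end},i)$ moves $(s,k,i)$ to $o$ if $s$ is accepting, and to $z$ otherwise. In addition, every graph of index $i$ moves all nodes of layer $i-1$ to $z$.

Given a word $a_1\cdots a_n$ with $n\le M$, activate $(a_1,0),(a_2,1),\dots,(\mathrm{end},n)$, each for time $T/(M+1)$. Each intended move is missed with probability at most $e^{-T/(M+1)}$. This proves the upper bound.

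Now take any schedule of duration at most $T$. Divide it into maximal runs of constant index, with durations $d_j$. The walker reads at most one letter in run $j$; let $\lambda_j$ be the probability that it does.

Suppose run $j$ has index $i$. At its end the walker is in layer $i+1$ with probability at least $\lambda_j$, and in layer $i$ with probability at least $\lambda_je^{-Dd_j}$. The next run moves one of these two layers to $z$. Summing over all runs but the last gives

$$
\sum_jc_0\lambda_je^{-Dd_j}\le1 .
$$

So the runs with $d_j\le(\ln T)/(2D)$ contribute at most $1+\sqrt T/c_0$ to $\sum_j\lambda_j$. There are at most $2DT/\ln T$ other runs. The word $\omega$ read by the walker therefore has expected length $O(T/\ln T)$.

In each graph, the total rate of leaving a node depends only on its layer. Conditionally on $\omega$, the first coordinate therefore evolves as the automaton does on $\omega$. Hence $1-P(u)\ge\mathbb E\,\varepsilon(|\omega|)$, and Markov's inequality gives the lower bound. $\square$

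It remains to build an automaton with a prescribed error. The next lemma provides words that certify two prescribed probabilities.

**Lemma 5.** *Let $p,q$ be efficient functions of size $O(t)$, with $p(t)\ge t/2$ for large $t$. Let $R\ge1$ be an integer. There are stochastic functions $A,B,L$ with $A\le1/2$, and a set of* valid *words $u_t$ indexed by all but finitely many $t$, such that:*

*(i) $B=A$ on valid words, and $B\ge(R+1)A$ on all other words;*

*(ii) $|u_t|\asymp t$, $A(u_t)\asymp2^{-p(t)}$ and $L(u_t)\asymp2^{-p(t)-q(t)}$.*

*Proof.* We proceed in three steps. An integer $j$ will be fixed in the last one. Put $\tilde p=\lfloor p(t)/2^j\rfloor$ and $\tilde q=\lfloor q(t)/2^j\rfloor$.

*Step 1: a program.* Consider nondeterministic finite programs with $d$ nonnegative integer registers, initially zero. Each instruction imposes on the old and new values $x,x'$ of each register one of the relations

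$$
x'=x,\qquad x'=2x+b,\qquad x=2x'+b\qquad(b\in\{0,1\}). \tag{5}
$$

The last two push and pop a specified bit. Such programs can therefore operate stacks, and two stacks simulate a Turing machine. A stack of $O(\log t)$ bits can be dealt in rotation among a fixed number of registers, so that each register stays $O(\sqrt t)$.

Our program guesses the digits of $t$ and computes $\tilde p,\tilde q$ on such stacks, in a number of steps polynomial in $\log t$. It pads the two results to equal length and interleaves their digits. It then pushes the digits into two fresh output registers, most significant first, using a bounded number of instructions per digit, and stops.

The output registers grow geometrically. The sum of all register values over the run is therefore at most $C_1(\tilde p+\tilde q)+o(t)$. Neither $d$ nor $C_1$ depends on $j$, because discarding $j$ final digits needs no extra space or tape symbols.

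*Step 2: valid words.* Write a configuration as $a_1^{x_1}\cdots a_d^{x_d}$. Encode a run by listing its configurations, each preceded by a letter naming the instruction applied to it. The last configuration is preceded by a stop letter. Since $q=O(p)$, there is a power of two $\ell$, independent of $j$, such that this word has length at most $\ell\tilde p$ for large $t$. Append padding letters to obtain $u_t$ with

$$
|u_t|=\ell\tilde p. \tag{6}
$$

Call a word *well formed* if it has this layout, its first configuration is empty, and its instructions form a path from start to stop in the program. A deterministic finite automaton checks this.

Call a well-formed word *valid* if it also satisfies every equation (5) and the equation (6), with $\tilde p$ read from its last configuration. Each guess $t$ gives at most one valid word, and exactly one when $t$ is large.

*Step 3: testing the equations.* Each equation has the form $X=Y$, where $X$ and $Y$ count letters with nonnegative integer weights. The constant $b$ in (5) is charged to the instruction letter. A finite automaton knows all weights of the letter it is reading, and only a bounded number of equations are open at once. The weights of any letter sum to at most $W$, where $W\ge\ell+d+5$ is a fixed power of two.

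Choose a power of two $h$ with $2^{h-1}\ge R+1$, and put $\theta=2^{-h}$. For each equation, the automaton tosses a fair coin. According to the outcome, it survives that test with probability $\theta^{2X}$ or $\theta^{2Y}$, generated letter by letter. As in [11], the survival probability is

$$
\tfrac12(\theta^{2X}+\theta^{2Y})=\theta^{X+Y}\cosh\big((X-Y)\ln\theta\big).
$$

Run all tests independently. At a letter of total weight $v$, impose a further survival probability $\theta^{W-v}$. On well-formed words, the probability of surviving everything is

$$
B(u)=\theta^{W|u|}\prod_{\text{equations}}\cosh\big((X-Y)\ln\theta\big).
$$

Put $A(u)=\theta^{W|u|}$ and $L(u)=A(u)2^{-2^j\tilde q}$, with $\tilde q$ read from the last configuration. Set all three functions to zero on words that are not well formed.

A violated equation contributes a factor at least $2^{h-1}$, which proves (i). Finally choose $2^j=hW\ell$. Then (6) gives $A(u_t)=2^{-2^j\tilde p}$, and (ii) follows. $\square$

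### 4.2 Automata with Prescribed Error

**Proposition 1.** *For every admissible $g$ there is a probabilistic automaton with $\varepsilon(M)\asymp1/g(M)$.*

*Proof. Step 1: parameters.* Let $R=8\kappa$, and define

$$
\Psi(y)=(\ln y)^2(y\ln y)^{1/R},\qquad Z(M)=\frac{M}{\Psi(g(M))}.
$$

The function $\Psi$ is increasing, and $\Psi(y')\le C(y'/y)^{2/R}\Psi(y)$ for $y'\ge y\ge2$. The doubling condition then gives

$$
Z(M')\ge c(M'/M)^{3/4}Z(M),\qquad M'\ge M\ge1. \tag{7}
$$

Write $g_t=g(2^t)$. Since $g$ is admissible, there are efficient functions $p,q$ with $2^{p(t)}\asymp Z(2^t)/t$ and $2^{q(t)}\asymp g_t\Psi(g_t)$. By (7) and doubling, they satisfy the hypotheses of Lemma 5. Thus

$$
\frac{|u_t|}{A(u_t)}\asymp Z(2^t),\qquad\frac{L(u_t)}{A(u_t)}\asymp\frac1{g_t\Psi(g_t)}. \tag{8}
$$

After adjusting constants, these bounds hold for every valid word.

*Step 2: the automaton.* A *block* is a word $v=u^{(1)}\#\cdots u^{(n)}\#$, and we call the $u^{(i)}$ its *items*. Define

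$$
U(v)=\prod_i\big(1-B(u^{(i)})\big),\qquad V(v)=\prod_i\big(1-A(u^{(i)})\big)^{R+1}.
$$

The automaton reads a sequence of blocks $v_1,\dots,v_m$, each ended by a second separator, and rejects any other input. By Lemma 1 we can give it the acceptance probability

$$
\Big[1-\prod_j\big(1-U(v_j)\big)\Big]\ \prod_j\big(1-V(v_j)\big)\prod_{\text{items }u}\big(1-L(u)\big). \tag{9}
$$

Let $\xi(v)$ be the sum of $-\ln(1-A(u))$ over the valid items of $v$. An invalid item has $1-B\le(1-A)^{R+1}$, by Lemma 5(i). Therefore

$$
U(v)\le e^{-\xi(v)},\qquad V(v)\ge U(v)e^{-R\xi(v)}\ge U(v)^{R+1}. \tag{10}
$$

*Step 3: a good word.* Take $t$ large, and put $y=g_t$ and $\xi_0=R^{-1}\ln(y\ln y)$. Form a block $v$ from $n=\lceil\xi_0/(-\ln(1-A(u_t)))\rceil$ copies of $u_t$. Then $e^{-\xi_0}/2\le U(v)\le e^{-\xi_0}$ and $V(v)=U(v)^{R+1}$.

Repeat the block $m=\lceil2e^{\xi_0}\ln y\rceil$ times. Then $mn\le C\Psi(y)/A(u_t)$. By (8), the word has length at most $C2^t$, and its rejection probability is at most

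$$
e^{-mU(v)}+mV(v)+mnL(u_t)\le C/y .
$$

Monotonicity and doubling give $\varepsilon(M)\le C/g(M)$.

*Step 4: no better word.* Suppose a word of length at most $M$ is rejected with probability at most $1/y$. We show that $y\le Cg(M)$. We may assume that $y\ge g(M)$ and that $y$ exceeds a large constant. From (9),

$$
\prod_j\big(1-U(v_j)\big)\le\frac1y,\qquad\sum_jV(v_j)\le\frac2y,\qquad\sum_{\text{items}}L(u)\le\frac2y .
$$

By (10), every $U(v_j)\le1/2$, so $\sum_jU(v_j)\ge\frac12\ln y$.

Put $\xi_1=R^{-1}\ln(y\ln y/8)$. By (10), the blocks with $\xi(v_j)\le\xi_1$ contribute at most $\frac14\ln y$ to this sum. Every other block contributes at most $e^{-\xi_1}$, so there are at least $\frac14e^{\xi_1}\ln y$ such blocks. Since $A\ge-\frac12\ln(1-A)$, we obtain

$$
S:=\sum_{\text{valid items}}A(u)\ge\tfrac18\xi_1e^{\xi_1}\ln y\ge c\Psi(y).
$$

Choose a valid item with probability $A(u)/S$. The mean of $|u|/A(u)$ is at most $M/S$, and the mean of $L(u)/A(u)$ is at most $2/(yS)$. By Markov's inequality, some item $u_t$ has both ratios at most three times these bounds. Then (8) gives

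$$
Z(2^t)\le\frac{CM}{\Psi(y)}\le CZ(M),\qquad y\Psi(y)\le Cg_t\Psi(g_t).
$$

The first inequality and (7) imply $2^t\le CM$. The second implies $y\le Cg_t$. Hence $y\le Cg(M)$. $\square$

### 4.3 Proof of Theorem 1

The function $\tilde g(M)=g(M\log_2(2M))$ is admissible, and $\tilde g(T/\ln T)\asymp g(T)$. Apply Proposition 1 to $\tilde g$. Then apply Lemma 4 with $M=\lfloor cT/\ln T\rfloor$, where $c$ is small enough that $(M+1)e^{-T/(M+1)}\le T^{-\kappa}$ for large $T$. Since $g(T)=O(T^\kappa)$, the resulting gate satisfies

$$
\eta(T)\asymp1/g(T). \tag{11}
$$

After adjusting constants, (11) holds for all $T>0$. Let $\mathcal Q_g$ be the family that Lemma 3 builds from this gate. Its gain has order $Tg(T)$. $\square$

### 4.4 A Small Example

The families above are large. If one weight may differ from $1$, seven agents already produce every real exponent $\alpha\ge1$, up to logarithmic factors. The mechanism is that of [13, 14] in continuous time.

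**Example 1.** Take nodes $a,a',b,b',z,n_1,n_2$. The move $b'\rightsquigarrow b$ has rate $\alpha$, and all other moves have rate $1$. There are five graphs.

| Graph | Moves |
|---|---|
| mix | all moves among $a,a',b,b'$, and $n_1\rightsquigarrow z$ |
| load | $a\rightsquigarrow a'$, $b\rightsquigarrow b'$ |
| wait | $a'\rightsquigarrow a$, $b'\rightsquigarrow b$ |
| collect | $a'\rightsquigarrow b$, $b'\rightsquigarrow z$ |
| purge | $a,a',n_2\rightsquigarrow z$ |

We claim that, for large $T$,

$$
cT^\alpha(\ln T)^{1-2\alpha}\le\Gamma_{\mathcal Q}(T)\le CT^\alpha .
$$

A joint graph is quasi-strongly connected exactly when mix and purge both occur. Any interval of length $5T$ therefore contains a complete mix followed by a purge for time $\tau_D$, with neither graph in between. Consider a walker that begins this mix in $\{a,a',b,b'\}$. Afterwards it occupies each of these nodes with probability at least $c$. Let $\delta$ be its probability of reaching $z$ by the end of the purge. We bound $\delta$ from below, and may assume it is small.

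Cut the time between the mix and the purge at the loads, into $O(T)$ segments. Each segment starts with probability at least $c$ at $b'$. Let $s_j$ be the total waiting time before the first collect in segment $j$, with $s_j=\infty$ if there is none. This segment removes probability at most $e^{-s_j}$ from $\{a,a'\}$, and sends at least $ce^{-\alpha s_j}$ to $z$.

Since $\delta$ is small, the purge forces $\sum_je^{-s_j}\ge c$. Hölder's inequality then gives $\delta\ge cT^{1-\alpha}$, and (3) gives the upper bound.

For the lower bound, put $e^s=T/(C_1\ln^2T)$ and $n=\lfloor T/(2\ln T)\rfloor$. A period of length $T$ consists of a mix, then $n$ cycles of load, wait and collect, then a purge. Each wait lasts $s$, the mix lasts at least $T/4$, and all other activations last $\tau_D$. For large $C_1$, a walker in $\{a,a',b,b'\}$ reaches $z$ in one period with probability at most

$$
\exp(-cne^{-s})+ne^{-\alpha s}\le CT^{1-\alpha}(\ln T)^{2\alpha-1}.
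$$

The lower bound follows from (3).

## 5 Gain Growth: Superpolynomial Range

### 5.1 Key Lemmas

We use two operations on gates. The first allows repeated attempts, but charges time for each reset.

**Lemma 6.** *For every gate, with probabilities $P$ and $F$, there is another gate whose error $\eta'$ has the following properties.*

*(i) For every schedule $u$ of the first gate, every integer $m\ge1$ and every $d\ge\tau_D$,*

$$
\eta'\big(m(|u|+2d)\big)\le\big(1-P(u)\big)^m+m\big(F(u)+2e^{-d}\big).
$$

*(ii) If $K$ is large and $\eta'(T)<e^{-3K}$, the first gate has schedules $u_1,\dots,u_m$ with*

$$
\sum_j(|u_j|+K)\le T,\qquad F(u_j)\le e^{-K},\qquad\prod_j\big(1-P(u_j)\big)\le e^{-K}.
$$

*Proof.* Call the old nodes other than $o,z$ *inner*. Add a new input $r$, and add the move $r\rightsquigarrow z$ to every old graph. Add two graphs:

- *reset:* every inner node moves to $r$;
- *load:* $r\rightsquigarrow\iota$, and every inner node other than $\iota$ moves to $z$.

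(i) Repeat $m$ times a load for time $d$, the schedule $u$, and a reset for time $d$. Starting from $r$, the walker misses the load, ends $u$ at $z$, or misses the reset with total probability at most $F(u)+2e^{-d}$. Outside these events it reaches $o$ or returns to $r$, and it returns with probability at most $1-P(u)$.

(ii) Fix a schedule of duration at most $T$ that misses $o$ with probability at most $e^{-3K}$. An *epoch* is a maximal reset-free interval containing an old graph. The probability of not being at $o$ changes only during epochs.

Consider the epochs $j=1,\dots,m$ at whose start this probability, denoted $\nu_j$, is at least $e^{-3K/2}$. Then $\nu_1=1$, and the value $\nu_{m+1}$ after epoch $m$ is below $e^{-3K/2}$.

At the start of epoch $j$, the walker is at $r$ with probability at least $c_0(\nu_j-e^{-3K})$. Let $s_j$ be the time at which the first old graph of the epoch begins. At $s_j$ the probability at $r$ is at most $e^{-3K}/c_0$, because of the move $r\rightsquigarrow z$. Hence the epoch opens with a load of duration at least $3K/2-C\ge K$.

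Let $\delta_j$ be the probability that at time $s_j$ the walker is at $r$ or at an inner node other than $\iota$. This load and the next activation together send probability at least $c_0\delta_j$ to $z$. Therefore $\sum_j\delta_j\le e^{-3K}/c_0$. In particular, the probability at $\iota$ at time $s_j$ is at least $\nu_j/2$.

Let $u_j$ consist of the activations of old graphs in epoch $j$. A walker starting from $\iota$ follows $u_j$, except that later loads may send it to $z$. It thus reaches $o$ with probability at most $P(u_j)$, and $z$ with probability at least $F(u_j)$. Consequently

$$
F(u_j)\le2e^{-3K/2},\qquad\nu_{j+1}\ge(\nu_j-\delta_j)\big(1-P(u_j)\big).
$$

Since $\prod_j(1-\delta_j/\nu_j)\ge1/2$, we get $\prod_j(1-P(u_j))\le2e^{-3K/2}$. This proves (ii). $\square$

The second operation makes failure unlikely only if the given gate is crossed many times.

**Lemma 7.** *Let $g$ be admissible and unbounded. There is a gate with $P\le1/2$ and the following properties.*

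*(i) For large $t$ and $K$, some schedule has $|u|\le CKt$, $F(u)\le e^{-3K}$ and $P(u)\ge ce^{-CK/g(t)}$.*

*(ii) If $K$ is large, $F(u)\le e^{-K}$ and $P(u)>0$, then $|u|\ge cK$ and*

$$
P(u)\le e^{-cK/g(|u|/K)}+Ce^{-K/2}.
$$

*Proof.* Start from the gate in (11), with its launch and purge. Add nodes $f,f'$, and new marked nodes $\iota',o',z'$. Add the moves $f\rightsquigarrow f'$ and $f'\rightsquigarrow f$ to launch, and $f'\rightsquigarrow z$ to purge. Add two graphs:

- *split:* $\iota'\rightsquigarrow o$ and $\iota'\rightsquigarrow f$;
- *collect:* $o\rightsquigarrow o'$, $o\rightsquigarrow z$, and $\iota',f,f'\rightsquigarrow z'$.

Neither $o'$ nor $z$ has any move, and collect sends $o$ to each at the same rate. Hence $P\le1/2$.

(i) Split for time $n\tau_D$, perform $n$ cycles, and collect. A cycle consists of a launch, a schedule of the old gate of duration at most $t$ and error at most $2\eta(t)$, and a purge. Launches, purges and the collect each last $\tau_D$.

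Each cycle removes at least a fixed fraction of the probability on $\{f,f'\}$, so $F\le Ce^{-cn}$. Also $P\ge c(1-2\eta(t))^n$. Take $n=\lceil C_1K\rceil$ with $C_1$ large.

(ii) Let $s_0$ be the start of the first collect. Scanning backwards from $s_0$, greedily mark off disjoint intervals, each containing a complete purge, launch and purge. Stop after $n=\lfloor K/4\rfloor$ intervals. Let $s_1$ be the left end of the $n$th interval, or $0$ if fewer exist.

The purges divide the launches in $[s_1,s_0]$ into at most $2n+2$ groups. A walker at $f$ is again at $f$ after any one group with probability at least $1/2$.

Let $\mu$ be the probability at $\iota'$ at time $s_1$. A walker at $\iota'$ either stays there until $s_0$ or leaves, and if it leaves, it goes to $f$ with probability $1/2$. Hence

$$
e^{-K}\ge F(u)\ge c_0\,2^{-2n-3}\mu ,
$$

so $\mu\le Ce^{-K/2}$. In particular $s_1>0$, all $n$ intervals exist, and $|u|\ge cK$.

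At least $n/2$ of the intervals have length at most $2|u|/n$. A walker that left $\iota'$ before $s_1$ can reach $o'$ only by staying in the old gate and avoiding $z$ throughout these intervals. By Lemma 2 and (11), this has probability at most $e^{-cK/g(|u|/K)}$. Adding $\mu$ proves (ii). $\square$

### 5.2 Proof of Theorem 2

By Lemma 3, it suffices to construct gates whose values of $\ln(1/\eta)$ obey the asserted bounds.

*Step 1: a general estimate.* Apply Lemma 6 to the gate of Lemma 7. In Lemma 6(i), take the schedule of Lemma 7(i), with $m=\lceil(K+1)/P(u)\rceil$ and $d=3K$. Since $g$ is unbounded, $m\le CKe^K$ for large $t$. Thus, for large $t$ and $K$,

$$
T\ge CK^2t\,e^{CK/g(t)}\quad\Longrightarrow\quad\eta'(T)\le e^{-K}. \tag{12}
$$

Conversely, suppose $\eta'(T)<e^{-3K}$ with $K$ large. Lemma 6(ii) and $P\le1/2$ give $\sum_jP(u_j)\ge K/2$. Some $u=u_j$ therefore has $P(u)\ge K|u|/(2T)$. Put $t=|u|/K$. Lemma 7(ii) gives

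$$
K\le C\ln T\qquad\text{or}\qquad K^2t\,e^{cK/g(t)}\le4T\ \text{ with }c\le t\le T. \tag{13}
$$

*Step 2: part (i).* Either alternative in (13) implies $K\le Cg(T)\ln T$. In (12), take $t=\sqrt T$ and $K=c\,g(\sqrt T)\ln T$, with $c$ so small that $e^{CK/g(t)}\le T^{1/8}$. Since $K^2=O(T^{1/4}\ln^2T)$, the hypothesis of (12) holds for large $T$. This proves (i).

*Step 3: exponents below $1/2$.* Let $0<\beta<1/2$ be efficient. Put $\gamma=\beta/(1-2\beta)$ and $g(T)=2T^\gamma$, which is admissible.

Taking $t=K^{1/\gamma}$ in (12) shows that time $CK^{2+1/\gamma}$ suffices for error $e^{-K}$. Conversely, $t\exp(cKt^{-\gamma})\ge cK^{1/\gamma}$ for all $t>0$, so (13) gives $K^{2+1/\gamma}\le CT$. Since $2+1/\gamma=1/\beta$, we have $\ln(1/\eta'(T))\asymp T^\beta$.

We also need the exponent $\beta=0$. It is given by the single graph with moves $\iota\rightsquigarrow o$ and $\iota\rightsquigarrow z$.

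*Step 4: the remaining exponents.* Suppose a gate has $\ln(1/\eta(T))\asymp T^\beta$ with $0\le\beta<1$. Regard its failure node as an ordinary node, and add a new isolated failure node. Then $F\equiv0$. Apply Lemma 6 to this gate.

In Lemma 6(i), choose $|u|\le K$ with $1-P(u)\le e^{-cK^\beta}$, and take $m=\lceil CK^{1-\beta}\rceil$ and $d=2K$. This gives error at most $e^{-K}$ in time $CK^{2-\beta}$. In Lemma 6(ii) we have $m\le T/K$, and concavity gives

$$
K\le C\sum_j|u_j|^\beta\le Cm^{1-\beta}T^\beta\le CTK^{\beta-1}.
$$

So the new gate has exponent $1/(2-\beta)$.

This map sends $[0,\frac12)$ onto $[\frac12,\frac23)$, then onto $[\frac23,\frac34)$, and so on. Its inverse preserves efficiency. Every efficient exponent in $(0,1)$ is therefore reached in finitely many steps. Finally, the single move $\iota\rightsquigarrow o$ gives $\beta=1$. $\square$

## 6 Application: Growing Connectivity Windows

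Following [1], a signal achieves *integral robust consensus* if, for some functions $\phi$ of class $\mathcal{KL}$ and $\chi$ of class $\mathcal K$, all solutions satisfy

$$
\mathcal H(x(t))\le\phi\big(\mathcal H(x(0)),t\big)+\int_0^t\chi\big(\max_i|w_i(s)|\big)\,ds .
$$

For the families $\mathcal Q_g$, we can say exactly how fast the windows may grow.

**Theorem 3.** *Let $g$ be admissible, let $\mathcal Q_g$ be the family constructed in Section 4.3, and assume A1–A3. Divide $[0,\infty)$ into consecutive intervals of lengths $4\tau_D\le T_1\le T_2\le\cdots$. Every signal whose joint graph on each interval is quasi-strongly connected achieves integral robust consensus if and only if*

$$
\sum_k\frac1{g(T_k)}=\infty .
$$

*If the series converges, some such signal fails to reach consensus even without noise.*

*Proof.* (Sufficiency.) Apply the argument of Lemma 3 to the intervals numbered $5n-4,\dots,5n$. Every walker reaches $z$ during them with probability at least $c_0^2\eta(5T_{5n})\ge c/g(T_{5n})$. By (2), the noise-free dynamics contract $\mathcal H$ over these intervals by the factor $1-c/g(T_{5n})$.

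By monotonicity, $\sum_n1/g(T_{5n})=\infty$, so the product of these factors tends to zero. The noise-free dynamics never increase $\mathcal H$, and the noise term in (2) contributes at most $2\int_0^t\max_i|w_i|$. This gives the required inequality.

(Necessity.) On the $k$th interval, use the period (4) with $T=T_k$, in reverse time order. A walker starting that period at $o$ ends it at $o$ with probability $\rho_k\ge1-C/g(T_k)$. Also $\rho_k>0$, since the walker may stay at $o$ throughout the launch. If the series converges, then $\prod_k\rho_k>0$.

Take $w=0$, $x_z(0)=0$, and all other initial states equal to $1$. By (2), $x_o-x_z\ge\prod_k\rho_k$ at the end of every interval. $\square$

For instance, when $g(T)\asymp T^\gamma$ with $\gamma>0$, windows $T_k\asymp k^\theta$ guarantee consensus exactly when $\theta\le1/\gamma$. When $g(T)\asymp\ln T$, windows of order $2^k$ guarantee consensus, while windows of order $2^{k^2}$ do not.

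## 7 Conclusions

We asked how the noise gain of a finite family of digraphs can depend on the connectivity window. With unit weights, every admissible law $Tg(T)$ occurs up to constant factors. Quasi-polynomial laws and all efficient stretched-exponential laws occur up to constants in the exponent. For the families with gain $Tg(T)$, the same function $g$ determines how fast the windows may grow before consensus is lost.

These are realization theorems, and we do not claim that they list every possible law. The constructions use many agents and rely on exact weights. It remains open which laws are possible for a given number of agents, and which persist when the gain is also maximized over uncertain time-varying weights.

## References

[1] G. Shi and K. H. Johansson. Multi-agent robust consensus: convergence analysis and application. arXiv preprint, August 2011.

[2] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automatic Control*, vol. 50, 169–182, 2005.

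[3] Z. Lin, B. Francis and M. Maggiore. State agreement for continuous-time coupled nonlinear systems. *SIAM J. Control Optim.*, vol. 46, 288–307, 2007.

[4] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automatic Control*, vol. 58, 2013.

[5] S. Martin and A. Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. arXiv:1105.2755.

[6] J. Lorenz. Convergence to consensus in multiagent systems and the lengths of inter-communication intervals. arXiv:1101.2926.

[7] V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. arXiv:1202.3167.

[8] P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Efficient algorithms for the consensus decision problem. arXiv:1409.6505.

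[9] V. Yu. Protasov and R. M. Jungers. Resonance and marginal instability of switching systems. *Nonlinear Analysis: Hybrid Systems*, vol. 17, 2015.

[10] J. Varney and I. D. Morris. On marginal growth rates of matrix products. arXiv preprint, 2022.

[11] R. Freivalds. Probabilistic two-way machines. *Mathematical Foundations of Computer Science*, 1981.

[12] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *IEEE Symposium on Foundations of Computer Science*, 1989.

[13] C. Baier, N. Bertrand and M. Größer. On decision problems for probabilistic Büchi automata. *FoSSaCS*, 2008.

[14] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.

[15] D. Chistikov, S. Kiefer, A. S. Murawski and D. Purser. The big-O problem. arXiv:2007.07694.

[16] I. Simon. The nondeterministic complexity of a finite automaton. In *Mots*, Hermès, 1990.

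[17] T. Colcombet, L. Daviaud and F. Zuleger. Size-change abstraction and max-plus automata. *Mathematical Foundations of Computer Science*, 2014.

[18] M. V. Sapir, J.-C. Birget and E. Rips. Isoperimetric and isodiametric functions of groups. *Annals of Mathematics*, vol. 156, 2002.
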